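# Berezin Integrals for Multicomponent Log-Gases: Uniform Approximation at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional log-gas with positive integer charges and total charge $N$, at an arbitrary inverse temperature $\beta>0$. We show that its partition function equals, up to any prescribed relative error $\varepsilon\in(0,1)$, the Berezin integral of the exponential of a form in $O(\,N\log^{10}(N/\varepsilon))$ variables. The coefficients of the form are single integrals, and the implied constant depends only on $\beta$ and the charges. One construction serves for all potentials with finite partition function. For integer $\beta$ we give an exact formula in $O(N\log^2N\,\log(\beta N))$ variables. The formulas of Sinclair and of Wolff and Wells need $\beta$ to be a square and use $\sqrt\beta\,N$ variables. For unit charges and forms given by single integrals, we prove that the error cannot be removed unless $\beta$ is an even integer.

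## 1. Introduction

Place positively charged particles of several species on the real line. They repel one another logarithmically, an external field confines them, and they are in equilibrium at inverse temperature $\beta$. There are two natural ensembles:

1. the canonical ensemble, in which the population of every species is prescribed;
2. the isocharge grand canonical ensemble, in which only the total charge is prescribed.

When $\beta$ is a square, the interaction is the absolute value of a confluent Vandermonde determinant. Sinclair [17] used this to write the partition functions of both ensembles as Berezin integrals. Our purpose is to remove the arithmetic condition on $\beta$. No such determinant is available in general, so we build the forms differently. They reproduce the interaction with small *relative* error at every configuration, however near or far apart the particles are. This is why the error in the partition function does not depend on the field.

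### 1.1 The Setup

Fix positive integer charges $\mathbf q=(q_1,\dots,q_J)$, not necessarily distinct, and a total charge $N\ge2$. Let $A$ be a symmetric $J\times J$ matrix with positive real entries. Let $w_1,\dots,w_J:\mathbb R\to[0,\infty)$ be measurable weights, none zero almost everywhere. The gas at inverse temperature $\beta$ in the potential $U$ is the case
$$A_{jk}=\beta q_jq_k,\qquad w_j=e^{-\beta q_jU}.$$

A *configuration* is a list $X=((j_1,x_1),\dots,(j_M,x_M))$ of species and positions with $\sum_m q_{j_m}=N$. Its interaction is
$$\Omega(X)=\prod_{m<n}|x_n-x_m|^{A_{j_mj_n}}.$$
A population vector $\mathbf M=(M_1,\dots,M_J)$ is *admissible* if $\mathbf M\cdot\mathbf q=N$. Using any list with $M_j$ particles of species $j$, we define
$$Z_{\mathbf M}=\frac1{M_1!\cdots M_J!}\int_{\mathbb R^M}\Omega(X)\prod_{m}w_{j_m}(x_m)\,dx_m,\qquad Z_N(\mathbf z)=\sum_{\mathbf M\cdot\mathbf q=N}z_1^{M_1}\cdots z_J^{M_J}Z_{\mathbf M}.$$
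We assume throughout that these $Z_{\mathbf M}$ are finite. Species occurring in no admissible population are discarded.

Let $D_j$ be the maximum of $\sum_kA_{jk}M_k-A_{jj}$ over admissible $\mathbf M$ with $M_j\ge1$. Then
$$\int_{\mathbb R}(1+|x|)^{D_j}w_j(x)\,dx<\infty.\tag{1.1}$$
Indeed, take a maximizing $\mathbf M$. By Fubini's theorem, the integral over one particle of species $j$ is finite for almost every placement of the others, with respect to their weights. Choose two such placements, with all their points distinct. The sum of the two integrands dominates a positive multiple of the integrand in (1.1).

## 2. Berezin Integrals, Circuits and Trees

### 2.1 The Berezin Integral

Let $\mathbf e_1,\dots,\mathbf e_K$ generate the exterior algebra $\Lambda(\mathbb R^K)$, and put $\epsilon_{\rm vol}=\mathbf e_1\wedge\cdots\wedge\mathbf e_K$. The Berezin integral $\int\omega\,d\epsilon_{\rm vol}$ is the coefficient of $\epsilon_{\rm vol}$ in $\omega$. We write $e^\omega=\sum_m\omega^{\wedge m}/m!$. Forms of even degree are central, and forms of odd degree square to zero. Form-valued functions are integrated coefficient by coefficient.

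### 2.2 Circuits

The gates of our Boolean circuits have at most two inputs. An *arithmetic circuit* is a directed acyclic graph whose leaves hold real numbers and whose gates compute $v'v''$, $cv'$ or $cv'+c'v''$ from earlier nodes, with real constants $c,c'$. Every leaf has *degree* 1. Degrees add at product gates, and the maximum is taken at linear gates. The *size* of a circuit is its number of nodes. Complex numbers are handled as pairs of reals.

We use three standard facts.

- **(F1)** Complex polynomials of degree $O(n)$ can be multiplied in size $O(n\log 2n)$, by the fast Fourier transform with one layer of product gates. Division with remainder by a monic polynomial has the same cost, by Newton iteration [7, Chapters 8–9].
- **(F2)** There is a sorting network for $n$ items with $O(n\log^2n)$ comparators [2].
- **(F3)** A computation of $T$ steps by a deterministic multitape Turing machine can be performed by a Boolean circuit of size $O(T\log T)$ [14].

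### 2.3 Colored Trees

A *colored tree* is a rooted tree in which every internal node has a color and at least two children, and adjacent internal nodes have different colors. We write $\deg v$ for the number of children of $v$. For leaves $m\ne n$ of a colored tree $\tau$, let $\tau(m,n)$ be the color of their lowest common ancestor $\operatorname{lca}(m,n)$. The following fact is known [3].

**Lemma 2.1.** *A colored tree with leaves labelled $1,\dots,M$ is determined by the colors $\tau(m,n)$.*

*Proof.* For $M\ge2$, the color $c$ of the root is the only color whose pairs form a connected graph on all the leaves. The leaf sets of the children of the root are the components of the graph of pairs not colored $c$. Now use induction. ∎

## 3. Statement of Results

**Theorem 3.1.** *There is a constant $C$, depending only on $A$, with the following property. For every $N\ge2$ and $0<\varepsilon<1$ there are an even integer*
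$$b\le C\log^{10}(N/\varepsilon)$$
*and continuous functions $\gamma_j:\mathbb R\to\Lambda^{bq_j}(\mathbb R^{bN})$, independent of the weights, such that every configuration satisfies*
$$(1-\varepsilon)\,\Omega(X)\le\int\gamma_{j_1}(x_1)\wedge\cdots\wedge\gamma_{j_M}(x_M)\,d\epsilon_{\rm vol}\le(1+\varepsilon)\,\Omega(X).\tag{3.1}$$
*For all weights with finite partition functions, the integrals $\omega_j=\int_{\mathbb R}\gamma_j(x)w_j(x)\,dx$ converge absolutely, and $\omega(\mathbf z)=\sum_jz_j\omega_j$ satisfies*
$$(1-\varepsilon)\,Z_N(\mathbf z)\le\int e^{\omega(\mathbf z)}\,d\epsilon_{\rm vol}\le(1+\varepsilon)\,Z_N(\mathbf z).\tag{3.2}$$
*These inequalities hold coefficient by coefficient in $\mathbf z$.*

*Remark.* The matrix $A$ need not be related to $\mathbf q$. Taking every $q_j=1$ and $A_{jk}=\beta Q_jQ_k$ covers the canonical ensembles of $N$ particles with arbitrary real charges $Q_j>0$.

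At integer $\beta$ the error can be removed. We then call species $j$ *odd* if $\beta q_j$ is odd.

**Theorem 3.2.** *Let $\beta$ be a positive integer and $A_{jk}=\beta q_jq_k$. There are an integer $b\equiv\beta\pmod 2$ with*
$$b\le C\log^2N\,\log(\beta N),$$
*where $C$ is absolute, and polynomials $\gamma_j:\mathbb R\to\Lambda^{bq_j}(\mathbb R^{bN})$ with the following property. For all weights with finite partition functions,*
$$Z_N(\mathbf z)=\int\exp\Big(\sum_jz_j\omega_j+\sum_{j,k\ \rm odd}z_jz_k\,\omega_{jk}\Big)\,d\epsilon_{\rm vol},$$
*where*
$$\omega_j=\int_{\mathbb R}\gamma_j(x)w_j(x)\,dx,\qquad\omega_{jk}=\iint_{x<y}\gamma_j(x)\wedge\gamma_k(y)\,w_j(x)w_k(y)\,dx\,dy.$$

Some error is unavoidable in Theorem 3.1, and the dependence on $\beta$ in Theorem 3.2 is of the right order for even $\beta$.

**Theorem 3.3.** *Take one species with $q_1=1$ and $A_{11}=\beta$. Let $b>0$ be even, let $\gamma_1:\mathbb R\to\Lambda^b(\mathbb R^{bN})$ be continuous, and let $0\le\varepsilon<1$. Suppose (3.2) holds for every bounded weight of compact support.*

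1. *If $\beta$ is not an even integer, then $\varepsilon>0$ and $(eN)^b\ge c\,\varepsilon^{-1/(1+\beta)}$, where $c=c(\beta)>0$.*
2. *If $\beta$ is an even integer and $\varepsilon=0$, then $b\ge\frac13\log_2(\beta+1)$.*

Formulas of this kind begin with de Bruijn's Pfaffian identities [4] for $\beta=1,4$. For one species, Luque and Thibon obtained hyperpfaffians for even square $\beta$ [11] and hyperdeterminants for even $\beta$ [12]. Sinclair [16] treated all squares and the even values $L^2+1$. Šamaj and Percus [15] used anticommuting variables for the planar gas at even coupling.

For several species, Sinclair [17] proved an exact formula with $b=\sqrt\beta$. He assumed that $b$ is an integer, that $bN$ is even, and that at most one $bq_j$ is odd. Wolff and Wells [22] removed the parity conditions but kept the integrality of $\sqrt\beta\,q_j$. The recent papers [18, 19] also concern square $\beta$.

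Theorem 3.1 keeps the shape of Sinclair's formula, with forms of degree $bq_j$ in $bN$ variables, and has no arithmetic hypothesis. Theorem 3.2 covers every integer $\beta$. For square $\beta$ it also lowers the dimension once $\sqrt\beta>C\log^2N\log(\beta N)$. For fixed square $\beta$ and large $N$, the Wronskian forms of [17, 22] remain smaller. We make no claim that our Berezin integrals can be evaluated quickly.

The proof borrows several ideas. Summing over all scales in one residue class comes from Assouad's embedding theorem [1]. Nearly isometric embeddings of powers of a metric go back to Kahane [10]; see also [8]. Our grids are a version of the familiar shifted dyadic grids, as in [5]. The encoding of circuits by sums of local products is in the tradition of Valiant [21]; see [9] for hyperpfaffians and [13] for tensor networks.

### 3.1 Correlation Functions

Fix positive fugacities and a list $\Xi=((k_1,\xi_1),\dots,(k_m,\xi_m))$. Its correlation function is
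$$R(\Xi)=\frac{\prod_i z_{k_i}w_{k_i}(\xi_i)}{Z_N(\mathbf z)}\sum_{\mathbf M}\frac{1}{M_1!\cdots M_J!}\int\Omega(\Xi\vee X)\prod_n z_{j_n}w_{j_n}(x_n)\,dx_n .$$
Here $X$ has population $\mathbf M$, the symbol $\vee$ denotes concatenation, and the sum is over the populations which bring the total charge to $N$.

**Corollary 3.4.** *With the forms of Theorem 3.1, the quotient*
$$\int e^{\omega(\mathbf z)}\wedge\bigwedge_{i=1}^m z_{k_i}w_{k_i}(\xi_i)\gamma_{k_i}(\xi_i)\,d\epsilon_{\rm vol}\Big/\int e^{\omega(\mathbf z)}\,d\epsilon_{\rm vol}$$
*lies between $\frac{1-\varepsilon}{1+\varepsilon}R(\Xi)$ and $\frac{1+\varepsilon}{1-\varepsilon}R(\Xi)$, for every $m$ and every $\Xi$.*

*Proof.* Expand the exponential in the numerator and integrate (3.1) over the remaining particles. Apply (3.2) to the denominator. ∎

## 4. The Proof of Theorem 3.1

We first approximate $|x-y|^a$ by a sum of nonnegative kernels, indexed by colors, of which one usually dominates. The product over all pairs of particles is then a sum over colorings of the pairs. Positivity lets us keep only the colorings that come from trees. These are computed by a circuit of nearly linear size, which we convert into forms.

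In this section implied constants depend only on $A$. Put
$$\delta=\delta_0\,\varepsilon/N^2,\qquad\lambda=\log(1/\delta),\qquad\eta=\delta^2,$$
where $\delta_0\le1/3$ is a sufficiently small constant depending on $A$. The letter $a$ denotes an entry of $A$.

### 4.1 Shifted Grids

Choose an odd integer $p\in[1/\eta,\,1/\eta+2]$. For $s\in\mathbb Z/p\mathbb Z$ and $k\in\mathbb Z$, let $s_k=2^{-k}s\bmod p$. The intervals of *level $k$* in grid $s$ are the half-open intervals between consecutive points of $2^k(\mathbb Z+s_k/p)$. Since $2s_{k+1}\equiv s_k$, each interval of level $k+1$ is the union of two of level $k$.

Call $s$ *good* for $x\neq y$ if some grid interval contains both points and the smallest such interval $I(x,y)$, of half-length $h$, has two properties:

- $h\le|x-y|/\delta$;
- both points are at distance at least $2\eta h$ from its midpoint and endpoints.

**Lemma 4.1.** *For each $x\ne y$, the proportion of grids which are not good is at most $2\delta$.*

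*Proof.* If $s$ is uniformly distributed, so is each $s_k$. Let $r=|x-y|$ and choose $k_1$ with $r/\delta\le2^{k_1}<2r/\delta$. The points lie in different intervals of level $k_1$ with probability at most $\delta+1/p$.

Otherwise $I(x,y)$ has a level $k$ with $r\le2^k\le2^{k_1}$, which leaves $O(\lambda)$ possibilities. For each such $k$, the probability that $x$ or $y$ is within $2\eta\,2^{k-1}$ of an endpoint of level $k-1$ is at most $2(4\eta+1/p)$. The total is $\delta+O(\lambda\delta^2)\le2\delta$. ∎

### 4.2 Factoring the Interaction at One Scale

**Lemma 4.2.** *There are $n=O(\lambda^2)$ and functions $H_0,\dots,H_n:[-1,1]\to\mathbb C$ which vanish at $\pm1$ and have Lipschitz constants $e^{O(\lambda^2)}$, such that $|H_i|\le1$ for $i\ge1$ and*
$$(1-\delta)(u+v)^a\le\prod_{i=0}^n|H_i(v)-H_i(-u)|^2\le(1+\delta)(u+v)^a\qquad(\eta\le u,v\le1-\eta).$$

*Proof.* Let $T=\log(1/\eta)$ and $\varphi(\zeta)=(1+\zeta^T)^{a/2}$. For a small absolute $c>0$, consider the Bernstein ellipse of $[1/e,e]$ with parameter $\rho=1+c/T$. It lies in the region $|\arg\zeta|\le\pi/(2T)$, $1/3\le|\zeta|\le3$. There $\operatorname{Re}\zeta^T\ge0$, so $\varphi$ is analytic and bounded by some $B=e^{O(T)}$.

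Bernstein's theorem [20, Theorem 8.2] gives a polynomial $P$ of degree at most $n$ with $|P-\varphi|\le2B\rho^{-n}/(\rho-1)$ on $[1/e,e]$. This is at most $\delta/3$ for some $n=O(\lambda^2)$. Since $\varphi\ge1$ on that interval, $|P|^2/\varphi^2\in[1-\delta,1+\delta]$ there.

Factor $P(\zeta)=c_0\prod_{i=1}^n(\alpha_i-\alpha_i'\zeta)$ with $\max(|\alpha_i|,|\alpha_i'|)=1$. The mean of $\log|\alpha_i-\alpha_i'\zeta|$ over $[1/e,e]$ is bounded below by an absolute constant. Hence $|c_0|\le e^{O(T+n)}$. For $\eta\le u,v\le1-\eta$ and $i\ge1$, set
$$H_0(v)=c_0v^{a/2-n/T},\quad H_0(-u)=0,\qquad H_i(v)=\alpha_iv^{1/T},\quad H_i(-u)=\alpha_i'u^{1/T}.$$
Interpolate linearly on the three remaining intervals, with value $0$ at $\pm1$. The stated bounds follow from $v^{-n/T}\le e^n$. The product in the lemma equals $v^a|P(\zeta)|^2$ at $\zeta=(u/v)^{1/T}\in[1/e,e]$, and $v^a\varphi(\zeta)^2=(u+v)^a$. ∎

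### 4.3 All Scales at Once

Let $t=\lceil C_1\lambda\rceil$ and $d=\lceil C_2\lambda^4\rceil$, where first $C_1$ and then $C_2$ are chosen large. The *address* of a grid interval is its rank among the $2^t$ intervals of the same level inside its ancestor $t$ levels up, written as a string $\pi\in\{0,1\}^t$. The *color* of an interval of level $k$ is $(k\bmod d,\pi)$. The set of $d2^t$ colors is the same for every $a$.

**Lemma 4.3.** *For each $a$ there are a number $\theta>0$, an index set $\mathcal G$ of size $O(\lambda^6)$, and for each color $c$ a subset $\mathcal G(c)$ of size $a/(2\theta)$. There are also continuous functions $g_s:\mathbb R\to\mathbb C$, for $g\in\mathcal G$ and each grid $s$, with $|g_s(x)|$ at most a multiple of $|x|^\theta$. The kernels*
$$\Phi^a_{s,c}(x,y)=\prod_{g\in\mathcal G(c)}|g_s(x)-g_s(y)|^2$$
*satisfy:*

1. $\sum_c\Phi^a_{s,c}(x,y)\le(1+3\delta)|x-y|^a$ *for all $s,x,y$;*
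2. $\Phi^a_{s,c}(x,y)\ge(1-2\delta)|x-y|^a$ *if $s$ is good for $x,y$ and $c$ is the color of $I(x,y)$.*

*Proof.* Let $\chi_+$ be the trapezoidal function equal to $1$ on $[2\eta,1-2\eta]$ and to $0$ outside $(\eta,1-\eta)$. Let $\chi_-(u)=\chi_+(-u)$. Fix $s$, and put $h_k=2^{k-1}$. A point $x$ lies in one interval of level $k$. Let $\pi(x)$ be the address of that interval, and let $\hat x\in[-1,1)$ be the displacement of $x$ from its midpoint, divided by $h_k$. A *profile* is one of the following rules for defining functions $G_k$, $k\in\mathbb Z$:
$$G_k(x)=H_i(\hat x)\quad(0\le i\le n),\qquad G_k(x)=\chi_\pm(\hat x)\,\mathbf 1[\pi_i(x)=\sigma]\quad(1\le i\le t,\ \sigma\in\{0,1\}).$$

Each $G_k$ vanishes at the endpoints of level $k$. It is therefore $\Lambda/h_k$-Lipschitz on all of $\mathbb R$, for a common $\Lambda=e^{O(\lambda^2)}$ with $\Lambda\ge1$. It is bounded by $B$, where $B=\Lambda$ for the profile $H_0$ and $B=1$ for the others.

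Put $L=n+1+2t$ and $\theta=a/(2L)\le1/2$. An index $g\in\mathcal G$ consists of a profile and a residue $\rho$ modulo $d$. Define
$$g_s(x)=\sum_{k\equiv\rho\ ({\rm mod}\ d)}h_k^\theta\,\big(G_k(x)-G_k(0)\big).$$
For $c=(\rho,\pi)$, the set $\mathcal G(c)$ consists of the $L$ indices with residue $\rho$ whose profile is either some $H_i$ or a cutoff with $\sigma=\pi_i$.

*Reduction to one level.* The case $x=y$ is trivial, so let $r=|x-y|>0$. Each residue class contains exactly one level $k$ in the window
$$2^{-d/2}\le h_k/r<2^{d/2}.$$
Its contribution to $g_s(x)-g_s(y)$ has modulus at most
$$h_k^\theta\min(2B,\Lambda r/h_k)\le2B\Lambda^\theta r^\theta.$$
For finer levels use the supremum bound, and for coarser levels use the Lipschitz bound. Since $\theta d\ge1$, the two geometric series sum to at most $\xi r^\theta$, where $\xi=6\Lambda2^{-\theta d/2}$. In particular $g_s$ is well defined and $\theta$-Hölder, and $g_s(0)=0$.

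Let $\Phi^0_c$ be the kernel obtained by keeping only the level in the window. The $L$ constants $2B\Lambda^\theta$ are each at least $1$, and their product is $\Gamma=2^L\Lambda^{1+a/2}=e^{O(\lambda^2)}$. Hence
$$|\Phi^a_{s,c}(x,y)-\Phi^0_c|\le\big((1+\xi)^{2L}-1\big)\Gamma^2r^a\le\frac{\delta\,r^a}{d2^t}.\tag{4.1}$$
The last inequality holds for large $C_2$, because $1/\theta=O(\lambda^2)$.

*The upper bound.* Suppose $\Phi^0_c\ne0$, where $c=(k\bmod d,\pi)$ and $k$ is in the window. The cutoffs force one of $\hat x,\hat y$ to equal $-u$ and the other to equal $v$, with $u,v\in(\eta,1-\eta)$. They then force $\pi(x)=\pi(y)=\pi$. So at most one color contributes at each level, and Lemma 4.2 gives
$$\Phi_c^0\le(1+\delta)\,h_k^a(u+v)^a.$$

If $x$ and $y$ lie in the same interval of level $k$, that interval is $I(x,y)$ and $h_k(u+v)=r$. This occurs for at most one level. If they lie in different intervals with the same address, then $r\ge2^th_k$. Levels of this second kind contribute at most
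$$\sum_{h_k\le2^{-t}r}2(2h_k)^a\le\delta r^a$$
when $C_1$ is large. Adding the errors (4.1) proves the first assertion.

*The lower bound.* If $s$ is good, the level of $I(x,y)$ satisfies $1/2\le h_k/r\le1/\delta$, so it is in the window. For the color $c$ of $I(x,y)$, every cutoff difference has modulus $1$. Thus $\Phi^0_c\ge(1-\delta)r^a$, and (4.1) proves the second assertion. ∎

### 4.4 The Sum over Trees

For a configuration $X$ define
$$F(X)=\frac1p\sum_s\sum_\tau\prod_{m<n}\Phi^{A_{j_mj_n}}_{s,\tau(m,n)}(x_m,x_n),\tag{4.2}$$
where $\tau$ runs over the colored trees with leaves labelled $1,\dots,M$.

**Lemma 4.4.** *Every configuration satisfies $(1-\varepsilon)\Omega(X)\le F(X)\le(1+\varepsilon)\Omega(X)$.*

*Proof.* Let $P=\binom M2\le N^2/2$. By Lemma 2.1, different trees give different colorings of the pairs. All terms are nonnegative, so the sum over $\tau$ is at most the sum over all colorings. That sum is
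$$\prod_{m<n}\sum_c\Phi^{A_{j_mj_n}}_{s,c}(x_m,x_n)\le(1+3\delta)^P\,\Omega(X)\le(1+\varepsilon)\,\Omega(X).$$

For the lower bound we may assume that the positions are distinct. By Lemma 4.1, a proportion at least $1-2\delta P$ of the grids are good for all pairs. For such a grid, the intervals $I(x_m,x_n)$, ordered by inclusion, are the internal nodes of a binary tree with $\operatorname{lca}(m,n)=I(x_m,x_n)$. Contract every edge joining two internal nodes of equal color. The result is a colored tree $\tau$ in which $\tau(m,n)$ is the color of $I(x_m,x_n)$. Its term is at least $(1-2\delta)^P\Omega(X)$. Hence $F(X)\ge(1-4\delta P)\Omega(X)\ge(1-\varepsilon)\Omega(X)$. ∎

### 4.5 From Circuits to Forms

Arrange $N$ *slots* in a row. A configuration fills them in the order of its list, a particle of species $j$ taking $q_j$ consecutive slots. Give each species a nonzero binary label, all labels having the same length. The first slot of a particle carries its label, and its other slots carry the zero label.

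A *program* consists of two circuits.

- The first is Boolean. Its inputs are the $N$ labels and an auxiliary binary string $\mathbf u$ of fixed length.
- The second is arithmetic, with output $Y(X,\mathbf u)$. Each leaf is an arbitrary real function of some nodes of the Boolean circuit. For each slot, at most $f$ *position leaves* may also depend on the position of the particle in that slot.

The *size* $S$ of the program is $Nf$ plus the sizes of the two circuits. It has *width* $W\ge1$ if every leaf depends on at most $W$ Boolean nodes and the output has degree at most $2^W$. The *features* are the finitely many functions of position obtained from position leaves by fixing their Boolean arguments.

For a reordering $X^\sigma$ of the list $X$, let $\operatorname{sgn}_{\mathbf q}\sigma$ be the product of $(-1)^{q_{j_m}q_{j_n}}$ over the pairs whose order is reversed.

**Lemma 4.5.** *Given a program, an integer $\nu\ge1$ and $\kappa\in\{0,1\}$, there are an integer $b\equiv\kappa\pmod2$ and functions $\gamma_j:\mathbb R\to\Lambda^{bq_j}(\mathbb R^{bN})$ such that*
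$$\int\gamma_{j_1}(x_1)\wedge\cdots\wedge\gamma_{j_M}(x_M)\,d\epsilon_{\rm vol}=\sum_{\sigma\in S_M}(\operatorname{sgn}_{\mathbf q}\sigma)^\kappa\sum_{\mathbf u}Y(X^\sigma,\mathbf u)^\nu\tag{4.3}$$
*for every configuration. Here $b=O\big((S/N)(W+\log\nu)\big)$, with an absolute constant. The coefficients of $\gamma_j$ are polynomials in the features, and (4.3) is a polynomial identity in the values of the features.*

*Proof.* **Step 1: a sum of local products.** By inserting copy gates, we may assume that each arithmetic node has at most two outgoing arcs. This changes the size by a constant factor.

Put a nonnegative integer on each arc. At a node, let $n$ be the sum of the integers on its outgoing arcs, with $n=\nu$ at the output. Let $n',n''$ be the integers on its incoming arcs. Assign the following factors.

| Node | Factor |
|---|---|
| $v'v''$ | $\mathbf 1[n'=n''=n]$ |
| $cv'$ | $\mathbf 1[n'=n]\,c^{n}$ |
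| $cv'+c'v''$ | $\mathbf 1[n'+n''=n]\binom n{n'}c^{n'}c'^{\,n''}$ |
| leaf with value $v$ | $v^n$ |

Expand $Y^\nu$ one gate at a time, in reverse topological order. This shows that $Y^\nu$ is the sum, over all assignments of integers, of the product of these factors. During the expansion, the total degree of each monomial in the unexpanded nodes never increases, so no integer exceeds $\nu2^W$. Each integer can therefore be stored in $O(W+\log\nu)$ bits.

Introduce one more bit for each Boolean node. Add an indicator factor for each Boolean gate, and one for each label, to force the correct values. The bits of $\mathbf u$ remain free.

Give each slot its label factor and the factors of its position leaves. Distribute the other factors evenly among the slots. We obtain
$$\sum_{\mathbf u}Y(X,\mathbf u)^\nu=\sum_{\mathbf v\in\{0,1\}^V}\prod_{l=1}^N\Psi_l(\ell_l,y_l;\mathbf v|_{V_l}).\tag{4.4}$$
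Here $\ell_l$ and $y_l$ are the label and position at slot $l$, and $V=\bigcup_lV_l$ with $|V_l|=O((S/N)(W+\log\nu))$. By adding private bits forced to be zero, we may assume that all the $V_l$ have the same size $R$.

**Step 2: the forms.** For each slot $l$ and bit $\alpha\in V_l$, let $\psi_{\alpha,l}$ be the product of two new generators. Let $\phi_l$ be the product of $2-\kappa$ new generators. This uses $bN$ generators, where $b=2R+2-\kappa$. Order them so that
$$\epsilon_{\rm vol}=\phi_1\wedge\cdots\wedge\phi_N\wedge\bigwedge_{\alpha,l}\psi_{\alpha,l}.$$

For each bit $\alpha$, arrange the slots whose sets $V_l$ contain it in a cycle. Put $\psi^0_{\alpha,l}=\psi_{\alpha,l}$ and $\psi^1_{\alpha,l}=\psi_{\alpha,l'}$, where $l'$ follows $l$ in that cycle. Define
$$\Theta_l(\ell,x)=\phi_l\wedge\sum_{\mathbf v\in\{0,1\}^{V_l}}\Psi_l(\ell,x;\mathbf v)\bigwedge_{\alpha\in V_l}\psi_{\alpha,l}^{v_\alpha}$$
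and, with $\ell(j)$ the label of species $j$,
$$\gamma_j(x)=\sum_{l=1}^{N-q_j+1}\Theta_l(\ell(j),x)\wedge\Theta_{l+1}(0,x)\wedge\cdots\wedge\Theta_{l+q_j-1}(0,x).$$

Expand the left side of (4.3). Since $\phi_l\wedge\phi_l=0$, the blocks of slots chosen by the particles must be disjoint, so they tile the row. Such tilings correspond to the permutations $\sigma$. Putting the blocks in slot order produces the sign $(\operatorname{sgn}_{\mathbf q}\sigma)^\kappa$.

Suppose the slots sharing a bit do not all give it the same value. Then a $1$ is followed by a $0$ somewhere in its cycle, some $\psi_{\alpha,l}$ is repeated, and the term vanishes. If the slots agree on every bit, each $\psi_{\alpha,l}$ occurs exactly once. The surviving terms are those of (4.4) for $X^\sigma$. ∎

### 4.6 A Program for the Sum over Trees

The next lemma is a polynomial version of the accumulating remainder tree of Costa, Gerbicz and Harvey [6].

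**Lemma 4.6.** *Let $n\ge2$. Given $x_1,\dots,x_n\in\mathbb C$ and $a_1,\dots,a_n\in\{0,1\}$, all the products $y_l=\prod_{i<l}(x_l-x_i)^{a_i}$ are computed by one arithmetic circuit of size $O(n\log^2n)$ and degree $n^{O(1)}$.*

*Proof.* Pad $n$ to a power of two. For a dyadic interval $I$ of indices put
$$P_I(\zeta)=\prod_{i\in I}(\zeta-x_i),\qquad Q_I(\zeta)=\prod_{i\in I}\big(a_i(\zeta-x_i)+1-a_i\big).$$
Let $R_I$ be the remainder of $\prod_{i<\min I}(\zeta-x_i)^{a_i}$ modulo $P_I$. It is $1$ for the full interval, and $R_{\{l\}}=y_l$. If $I$ has left half $I'$ and right half $I''$, then
$$R_{I'}=R_I\bmod P_{I'},\qquad R_{I''}=R_IQ_{I'}\bmod P_{I''}.$$
Compute the $P_I$ and $Q_I$ from the bottom up, and the $R_I$ from the top down. By (F1), each level costs $O(n\log n)$.

The coefficients of $P_I$ and $Q_I$ have degree $O(n)$ in the circuit. Division uses a truncated reciprocal of the reversed divisor $P^*$, found by $\log_2n+O(1)$ steps $h\mapsto h(2-P^*h)$. Its coefficients therefore have degree $O(n^2)$. The remainder is linear in the dividend, so each downward step adds only $O(n^2)$ to the degree. ∎

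**Lemma 4.7.** *There is a program of size $O(N\lambda^9)$ and width $O(\lambda)$ with*
$$\sum_{\sigma\in S_M}\sum_{\mathbf u}Y(X^\sigma,\mathbf u)=F(X).$$
*Its nonzero features are the real and imaginary parts of the functions $g_s$, and the equality is a polynomial identity in their values.*

*Proof.* Use distinct labels for the species. The string $\mathbf u$ encodes a grid $s$ and an unlabelled *plane* colored tree $\tau$, that is, one in which the children of each node are ordered. We write the tree as a parenthesized word, with a color after each opening parenthesis, padded with blanks to length $O(N\lambda)$. Each pair $(s,\tau)$ has exactly one code.

Set $Y=0$ unless $\mathbf u$ is such a code and $\tau$ has $M$ leaves. In that case attach the particles to the leaves from left to right, and set
$$Y=\frac1p\prod_{v\ \rm internal}\frac1{(\deg v)!}\ \prod_{m<n}\Phi^{A_{j_mj_n}}_{s,\tau(m,n)}(x_m,x_n).\tag{4.5}$$
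A tree with labelled leaves has exactly $\prod_v(\deg v)!$ plane orderings. So summing (4.5) over $\sigma$ and $\mathbf u$ gives (4.2). It remains to compute (4.5).

**The scalar factor.** Using a stack, a Turing machine checks the code and finds the depth and color of each $\operatorname{lca}(m,m+1)$. It also finds the number $i_m$ such that leaf $m+1$ descends from the $i_m$-th child of that node. Since $\prod_mi_m=\prod_v(\deg v)!$, the scalar factor, including the test of validity, is a product of $O(N)$ arithmetic leaves. Each of them reads $O(\lambda)$ bits.

**Grouping the pairs.** Locate each particle at its first slot, and pad the row to a power of two. Every pair of particles is separated by the two halves $I',I''$ of exactly one dyadic interval $I$ of slots. Suppose both halves contain particles, and let $m_0$ be the last particle in $I'$. Put
$$v(m)=\operatorname{lca}(m,m_0+1)\quad(m\text{ in }I'),\qquad v(n)=\operatorname{lca}(m_0,n)\quad(n\text{ in }I'').$$
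These nodes all lie on the path from $\operatorname{lca}(m_0,m_0+1)$ to the root. The leaves below any node are consecutive, so $\operatorname{lca}(m,n)$ is the higher of $v(m)$ and $v(n)$.

Sort the slots of $I$ by decreasing depth of $v(\cdot)$, placing slots with zero label last. Then, for $m$ in $I'$ and $n$ in $I''$, the color $\tau(m,n)$ is the color of $v(\cdot)$ at whichever of the two particles comes later.

The depths and colors of the nodes $v(\cdot)$ are found by running minima over the depths of the nodes $\operatorname{lca}(i,i+1)$, moving outward from $i=m_0$. For all $I$ together, this requires $O(\log N)$ sweeps through $O(N)$ records of $O(\lambda)$ bits. The machine thus takes $O(N\lambda^3)$ steps, and (F3) gives a Boolean circuit of size $O(N\lambda^4)$.

The sorts use $O(N\lambda^3)$ comparators in total, by (F2). Each slot has $O(\lambda^6)$ position leaves, which read $s$ and supply the values $g_s(x)$ for all entries of $A$. These values are carried through the networks by the switches
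$$(y,y')\mapsto\big(cy+(1-c)y',\ (1-c)y+cy'\big),$$
where $c$ is the Boolean outcome of a comparison. The cost is $O(N\lambda^9)$.

**The products.** Fix $I$, one of its halves, an ordered pair of species $(j,k)$, and an index $g\in\mathcal G$ for the exponent $A_{jk}$. Apply Lemma 4.6 to the sorted values of $g_s$, with $a_i=1$ exactly at the particles of species $j$ in the chosen half.

Let $c_l=1$ if entry $l$ is a particle of species $k$ in the other half and $g\in\mathcal G(c)$, where $c$ is the color of its node $v(\cdot)$. Let $c_l=0$ otherwise, and also whenever a half contains no particle. Form
$$\prod_l\big(1-c_l+c_l|y_l|^2\big),$$
and multiply these products over all the choices. Each pair $m<n$ contributes $|g_s(x_m)-g_s(x_n)|^2$ exactly once for each $g\in\mathcal G(\tau(m,n))$. This is the product over pairs in (4.5).

Lemma 4.6 is used $O(\lambda^6)$ times for each $I$, and $\sum_I|I|=O(N\lambda)$. The total size, including the Boolean gates for the bits $a_i$ and $c_l$, is $O(N\lambda^9)$. Each switch adds one to the degree, so the output has degree $(N\lambda)^{O(1)}$. The width is therefore $O(\lambda)$. ∎

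### 4.7 Integrating over the Positions

Apply Lemma 4.5, with $\nu=1$ and $\kappa=0$, to the program of Lemma 4.7. We obtain an even $b=O(\lambda^{10})$ and continuous forms $\gamma_j$ whose wedge product has Berezin integral $F(X)$. Lemma 4.4 now gives (3.1).

To control growth, assign degree $\theta$ to the real and imaginary parts of each $g_s$, with $\theta$ as in Lemma 4.3. Each $\Phi^a_{s,c}$ is then homogeneous of degree $a$. So $F(X)$ has degree at most $D_{j_m}$ in the features of particle $m$. Delete from $\gamma_j$ all monomials of degree greater than $D_j$. Because (4.3) is a polynomial identity, it still holds after this deletion. The coefficients of $\gamma_j(x)$ are now bounded by a multiple of $(1+|x|)^{D_j}$, and $\omega_j$ converges absolutely by (1.1).

The forms $\omega_j$ are even, so the coefficient of $z_1^{M_1}\cdots z_J^{M_J}$ in $\int e^{\omega(\mathbf z)}d\epsilon_{\rm vol}$ is
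$$\frac1{M_1!\cdots M_J!}\int\omega_1^{\wedge M_1}\wedge\cdots\wedge\omega_J^{\wedge M_J}\,d\epsilon_{\rm vol}.$$
This vanishes for reasons of degree unless $\mathbf M\cdot\mathbf q=N$. In that case Fubini's theorem turns it into
$$\frac1{M_1!\cdots M_J!}\int_{\mathbb R^M}F(X)\prod_mw_{j_m}(x_m)\,dx_m,$$
which lies between $(1-\varepsilon)Z_{\mathbf M}$ and $(1+\varepsilon)Z_{\mathbf M}$. This proves Theorem 3.1. ∎

## 5. The Proof of Theorem 3.2

### 5.1 The Exact Forms

Label each species by its charge, written in binary, and use no auxiliary string. Apply Lemma 4.6, with every $a_i=1$, to the positions in the $N$ slots. If $l$ is the first slot of particle $n$, then
$$y_l=\prod_{m<n}(x_n-x_m)^{q_{j_m}}.$$
Raise each $y_l$ to the power given by the label of slot $l$, using $O(\log N)$ gates. Multiply the results together, and multiply by the leaf $(M!)^{-1/\beta}$, which reads the binary digits of $M$. This program has size $O(N\log^2N)$ and width $O(\log N)$, and
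$$Y(X)^\beta=\frac1{M!}\prod_{m<n}(x_n-x_m)^{\beta q_{j_m}q_{j_n}}.$$

Apply Lemma 4.5 with $\nu=\beta$ and $\kappa\equiv\beta\pmod2$. This gives the stated bound on $b$. Since $Y(X^\sigma)^\beta=(\operatorname{sgn}_{\mathbf q}\sigma)^\beta\,Y(X)^\beta$, all $M!$ terms of (4.3) are equal, and
$$\int\gamma_{j_1}(x_1)\wedge\cdots\wedge\gamma_{j_M}(x_M)\,d\epsilon_{\rm vol}=\prod_{m<n}(x_n-x_m)^{\beta q_{j_m}q_{j_n}}.\tag{5.1}$$
As in Section 4.7, we may truncate $\gamma_j$ to degree $D_j$. All the integrals below then converge absolutely.

### 5.2 The Odd Species

The last step is de Bruijn's identity, in essentially the form used in [22]. Put $\alpha(x)=\sum_{j\ \rm odd}z_jw_j(x)\gamma_j(x)$, a sum of odd forms, and
$$I_n(y)=\int_{x_1<\cdots<x_n<y}\alpha(x_1)\wedge\cdots\wedge\alpha(x_n)\,dx_1\cdots dx_n,\qquad I_0=1.$$
The right side of (5.1) equals $\Omega(X)$ when the particles of odd species are listed in increasing order of position. Therefore
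$$Z_N(\mathbf z)=\int\exp\Big(\sum_{j\ \rm not\ odd}z_j\omega_j\Big)\wedge\sum_{n\ge0}I_n(\infty)\,d\epsilon_{\rm vol}.$$

We have $I_n'=I_{n-1}\wedge\alpha$ almost everywhere, $I_1\wedge I_1=0$, and $I_2$ is central. Comparing derivatives gives, by induction,
$$I_{2m}=\frac{I_2^{\wedge m}}{m!},\qquad I_{2m+1}=I_1\wedge\frac{I_2^{\wedge m}}{m!}.$$
Thus $\sum_nI_n=e^{I_1+I_2}$. Finally, $I_1(\infty)=\sum_{j\ \rm odd}z_j\omega_j$ and $I_2(\infty)=\sum_{j,k\ \rm odd}z_jz_k\omega_{jk}$. ∎

## 6. The Proof of Theorem 3.3

Write $F(x_1,\dots,x_N)=\int\gamma_1(x_1)\wedge\cdots\wedge\gamma_1(x_N)\,d\epsilon_{\rm vol}$. By continuity, (3.2) extends to the measures $\sum_mt_m\delta_{x_m}$ with distinct $x_m$ and $t_m\ge0$. At $z=1$ the partition function of such a measure is $t_1\cdots t_N\,\Omega$. The Berezin integral is a homogeneous polynomial of degree $N$ in the $t_m$ which vanishes whenever some $t_m=0$. It therefore equals $t_1\cdots t_NF$. Hence $|F-\Omega|\le\varepsilon\Omega$ at distinct points, and by continuity everywhere.

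### 6.1 When $\beta$ is not an Even Integer

Fix distinct negative $x_3,\dots,x_N$. Divide $F(x,y,x_3,\dots,x_N)$ by all the factors of $\Omega$ other than $|x-y|^\beta$. This gives a kernel $G$ on $(0,\infty)^2$, of rank at most $\binom{bN}b\le(eN)^b$, with
$$\big|G(x,y)-|x-y|^\beta\big|\le\varepsilon|x-y|^\beta.$$

Choose an integer $m>\beta+2$, and let $\rho(u)=\sum_{i=0}^m(-1)^i\binom mi|u+i|^\beta$. This function is not smooth at $0$, so $\rho(u_0)\ne0$ for some $u_0$. It is $O(u^{-2})$ at infinity, so for some $h>0$,
$$\sum_{k\ne0}|\rho(u_0+hk)|\le\tfrac12|\rho(u_0)|.$$

Fix $x_0>|u_0|$ and consider the $n\times n$ matrix with entries
$$\sum_{i=0}^m(-1)^i\binom mi\,G(x_0+u_0+hk+i,\ x_0+hl),\qquad1\le k,l\le n.$$
Its rank is at most that of $G$. Its entries differ from $\rho(u_0+h(k-l))$ by $O_\beta(\varepsilon n^\beta)$. It is therefore strictly diagonally dominant, and so invertible, whenever $\varepsilon n^{1+\beta}$ is below a positive constant depending on $\beta$. Every such $n$ is at most $(eN)^b$, which proves the first assertion.

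### 6.2 When $\beta$ is an Even Integer

Now $F=\Omega$. Split the variables into any two groups. As a kernel between the groups, $F$ has rank at most $\dim\Lambda(\mathbb R^{bN})=2^{bN}$.

Let $m=\lfloor N/2\rfloor$. Place the first group at the points $i+hu_i$ and the second at $i+hv_i$, for $1\le i\le m$. If $N$ is odd, put the remaining particle at $0$. As $h\to0$, the kernel $h^{-\beta m}F$ tends to a nonzero multiple of $\prod_i(u_i-v_i)^\beta$, which has rank $(\beta+1)^m$. Rank cannot increase in a pointwise limit. So $2^{bN}\ge(\beta+1)^m$, and $m\ge N/3$ gives the second assertion. ∎
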